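# Who Survives under Moral Hazard? Heterogeneous Beliefs and Immiseration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinitely repeated moral hazard when the principal and the agent hold fixed but different beliefs about output. Actions and outputs are finite in number, effort costs are additive, and utility $u$ is bounded above and unbounded below, with nonincreasing absolute risk aversion. With common and correct beliefs, the cheapest way to sustain costly effort drives the agent to misery. We show that the robustness of this result turns on the ratio $u'^2/|u''|$. Suppose the ratio diverges at low consumption, as it does for CARA utility and for CRRA utility with coefficient above one, and suppose outputs outnumber actions. Then an agent with correct beliefs is immiserated with probability zero for almost every belief of the principal, however close to his own. If the ratio is bounded, immiseration under a fixed costly action withstands all small errors in beliefs. When the ratio is asymptotically proportional to $|u|$ and the costly action is fixed, we obtain a survival criterion for arbitrary true distributions. An explicit hyperplane separates almost sure immiseration from survival with a stationary distribution. The more accurate beliefs are neither necessary nor sufficient for the agent's survival.

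## 1 Introduction

The theory of repeated moral hazard makes a stark long-run prediction. Rogerson (1985) showed that the reciprocal of the agent's marginal utility is a martingale under an optimal contract. A positive martingale converges, while incentives require wages to keep moving. For a standard class of utilities the limit must therefore be zero, and the agent is *immiserated* (Thomas and Worrall, 1990; Phelan, 1998). This argument uses one probability distribution in three roles: the principal's belief, the agent's belief, and the truth.

Dumav, Khan and Rigotti (2021) separate the first two roles in the static model of Grossman and Hart (1983), and ask which of its conclusions remain valid. They find that enough optimism on the agent's side makes the incentive constraint slack. Their second-best results concern two actions. We ask their question about the long run, with any finite number of actions and outputs, and utilities in the class described in the abstract.

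How much disagreement counts as "enough" depends on wealth. A bet between the parties moves the agent's utility in proportion to $R=u'^2/|u''|$, whereas effort requires a utility spread of fixed size. If $R$ diverges at low consumption, the contract pushes the agent toward a region in which any disagreement is large.

Theorem 1 shows that this overturns immiseration. Suppose $R$ diverges, the agent's beliefs are correct, and the principal's beliefs lie outside an explicit cone for each action she may recommend. Then no optimal contract immiserates the agent with positive probability, even when actions are chosen optimally after every history. The cones have measure zero when outputs outnumber actions. Conversely, if $R$ is bounded, immiseration under a fixed costly action is robust to small errors by both parties.

Theorem 2 allows both parties to be wrong. It assumes that $R/|u|$ has a positive limit at low consumption. For a fixed costly action, a static convex program yields a vector $\sigma$. If the true mean of $\sigma$ is negative, the agent is immiserated almost surely. If it is positive, he survives, a stationary distribution exists, and we identify its lower tail exponent. A version of the criterion holds for optimally chosen actions when consumption is bounded below. When the agent is right, the criterion asks whether some incentive-compatible scheme is worth more under his beliefs than under the principal's. That condition involves neither the utility function nor the discount factor.

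The difficulty is that incentive constraints need not become slack when bets become large. A poor agent cares little about effort costs, but he can use his action to influence the bet. Our main tool is an inequality between promised and current utility, Proposition 1(ii), which holds whichever constraints bind.

The closest work on long-run outcomes is Bhandari (2013). He studies risk sharing between two agents with different priors and multiplier preferences, one of whom has private taste shocks. Their worst-case beliefs respond to wealth, which can keep inequality bounded. Here both parties maximize expected utility, and the disagreement is fixed and may be arbitrarily small. Adrian and Westerfield (2009) study disagreement and learning in a continuous-time contract. The distinction between wagers and incentives comes from de la Rosa (2011).

Immiseration is known to extend to persistent private information (Bloedel, Krishna and Leukhina, 2025). The familiar ways to avoid it limit commitment (Phelan, 1995; Myerson, 2025) or make the planner more patient than the agent (Farhi and Werning, 2007). We keep full commitment and equal discounting. Our criterion is the moral hazard counterpart of the entropy criterion of Sandroni (2000) and Blume and Easley (2006). That criterion can also fail with incomplete markets (Beker and Chattopadhyay, 2010) or recursive preferences (Borovička, 2020).

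## 2 Model

In each period $t=1,2,\dots$ the agent chooses an action $a$ from a finite set $\mathbf A$, at cost $c(a)\ge0$. Output then takes one of the values $y_1<\dots<y_S$, and the agent is paid a wage, which he consumes. Given $a$, output is drawn independently of the past. Its distribution is $p^a$ according to the principal, $q^a$ according to the agent, and $r^a$ in truth. All these probabilities are at least $\underline\pi>0$. Beliefs are commonly known and are not revised.

With a common discount factor $\beta\in(0,1)$, payoffs are
$$
(1-\beta)E^P\sum_{t\ge1}\beta^{t-1}(y_{s_t}-w_t),
\qquad
(1-\beta)E^A\sum_{t\ge1}\beta^{t-1}\big(u(w_t)-c(a_t)\big).
$$
Expectations without a superscript, and all almost sure statements, refer to the truth.

**Assumption 1.** The function $u$ is a $C^2$ bijection from $(\underline w,\infty)$ onto $(-\infty,0)$, where $\underline w\ge-\infty$. Moreover $u'>0>u''$, and $-u''/u'$ is nonincreasing.

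This is essentially the class of Thomas and Worrall (1990), and we maintain it throughout. Write $h=u^{-1}$ and
$$
v=u(w),\qquad m=h'(v)=\frac1{u'(w)},\qquad R(v)=\frac{h'(v)}{h''(v)}=\frac{u'(w)^2}{|u''(w)|}.
$$
Thus $dv=R\,d\log m$.

Define $\psi$ by $|u(w)|=\psi(u'(w))$. Since $\psi'=-u'/u''$, the function $\psi$ is concave, and $\psi(0+)=0$. Hence $R(v)\le|v|$, so $|v|h'(v)$ is nondecreasing. It follows that $h'$ has range $(0,\infty)$ and
$$
h(v)\ge h(-1)-h'(-1)\log|v|\qquad\text{for }v\le-1. \tag{2.1}
$$
The next assumption is used only where stated.

**Assumption 2.** $R(v)/|v|\to\rho\in(0,1]$ as $v\to-\infty$.

CARA utility has $\rho=1$. CRRA utility with coefficient $\gamma>1$ has $\rho=1-1/\gamma$.

The utility schemes that implement $a$ in the static model form the polyhedron
$$
Z(a)=\{z\in\mathbb R^S:\ (q^a-q^b)\cdot z\ge c(a)-c(b)\ \text{ for all }b\in\mathbf A\}.
$$
It is invariant under adding a constant to every coordinate. The principal recommends actions from a nonempty set $\mathbf B\subseteq\{a:Z(a)\ne\emptyset\}$. The agent can deviate to any action in $\mathbf A$.

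A *node* $x$ is a finite history of outputs, and $xs$ is its successor after output $s$. A *contract* specifies a recommendation $a_x\in\mathbf B$ for the period following each node, and a wage $w_x$ at each node $x\neq\emptyset$. It is *feasible* if obedience is optimal among all of the agent's strategies and gives him at least $\bar u$. It is *optimal* if it maximizes the principal's payoff among feasible contracts. Both parties commit to it.

Let
$$
\ell(a)=c(a)+\inf_{z\in Z(a)}\big(\max_s z_s-q^a\cdot z\big),\qquad \bar\ell=\max_{a\in\mathbf B}\ell(a).
$$
For every $V<-\ell(a)$ there is $\zeta\in Z(a)$ with negative coordinates and $q^a\cdot\zeta-c(a)=V$. The *stationary contract* that always recommends $a$ and pays $h(\zeta_s)$ gives the agent $V$. We assume $\bar u<-\min_{\mathbf B}\ell$, so feasible contracts exist.

**Definition 1.** The agent is *immiserated* on a path if $w_t\to\underline w$, equivalently $v_t\to-\infty$ or $m_t\to0$. Otherwise he *survives*.

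Some results concern the problem of implementing a given costly action:

**(F)** $\mathbf B=\{a\}$, and $c_0:=c(a)-\min_{\mathbf A}c>0$.

When the action is clear we write $p,q,r,c,Z$ without reference to it.

## 3 Symmetric Information

Suppose that a constant action is contractible. Efficient risk sharing requires the Borch rule
$$
m_{xs}/m_x=q_s/p_s. \tag{3.1}
$$
Let $\mathrm{KL}(r\|p)=\sum_s r_s\log(r_s/p_s)$. By the law of large numbers,
$$
t^{-1}\log m_t\to \mathrm{KL}(r\|p)-\mathrm{KL}(r\|q)\qquad\text{almost surely}.
$$
This is the entropy criterion of Sandroni (2000) and Blume and Easley (2006). The agent survives if his belief is strictly more accurate than the principal's, and is immiserated if it is strictly less accurate.

## 4 Moral Hazard with Asymmetric Information

Following Spear and Srivastava (1987), let $V_x$ be the agent's normalized continuation payoff after the wage at $x$ is paid. Put
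$$
z_x(s)=v_{xs}+\frac{\beta}{1-\beta}V_{xs}.
$$
Every node has positive probability. A feasible contract therefore satisfies, at every node,
$$
V_x=(1-\beta)\big(q^{a_x}\cdot z_x-c(a_x)\big), \tag{PK}
$$
$$
z_x\in Z(a_x). \tag{IC}
$$

**Definition 2.** The *incentive cone* of $a$ and the *value of disagreement* at $a$ are
$$
D(a)=\Big\{d\in\Delta(S):\ d=q^a+\sum_b\mu_b(q^a-q^b)\text{ for some }\mu\ge0\Big\},
\qquad
\Gamma(a)=\sup_{z\in Z(a)}(q^a-p^a)\cdot z .
$$

Here $\Delta(S)$ is the simplex, so $D(a)$ is a compact polytope. By linear programming duality, a distribution $d$ belongs to $D(a)$ exactly when $(q^a-d)\cdot z$ is bounded above on $Z(a)$. Thus $p^a\notin D(a)$ means that the parties can place arbitrarily large bets without disturbing the agent's action.

**Proposition 1.** *An optimal contract exists. Take any optimal contract and any node $x\ne\emptyset$, and set $d_x(s)=p^{a_x}_s\,m_{xs}/m_x$.*

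*(i) The vector $d_x$ belongs to $D(a_x)$, and*
$$
(d_x-q^{a_x})\cdot(\zeta-z_x)\ge0\qquad\text{for all }\zeta\in Z(a_x). \tag{FOC}
$$
*In particular, $m_t$ is a martingale under the principal's beliefs.*

*(ii) $\;V_x+\bar\ell\ \ge\ \sum_s d_x(s)v_{xs}\ \ge\ v_x$.*

Part (i) is Rogerson's condition with two beliefs. The vector $d_x$ corresponds to the multiplier update in recursive Lagrangian methods (Mele, 2014). Part (ii) says that, up to a constant, the agent never expects his future to be worse than his present.

*Proof.* Call an *array* any family $(a_x,v_x,V_x)$ with $a_x\in\mathbf B$, $v_x<0$, $V_x\le0$ and $V_\emptyset\ge\bar u$ that satisfies (PK) and (IC). Every feasible contract gives an array. We optimize over arrays, and then show that every optimal array is a feasible contract.

*Existence.* With $K_0=1/(\underline\pi\beta(1-\beta))$, (PK) gives
$$
|v_{xs}|,\ |V_{xs}|\le K_0|V_x|. \tag{4.1}
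$$
By (2.1), $w_t\ge-K(1+t)$ for a constant $K$ common to all arrays. A maximizing sequence has a subsequence that converges at every node, possibly with $v_x=0$ at some nodes. Set $h(0)=\infty$. By Fatou's lemma, the limit gives the principal at least the supremum of her payoffs. Its cost is therefore finite, so $v_x<0$ everywhere and it is an optimal array.

*Part (i).* In an optimal array, fix $\zeta\in Z(a_x)$ and let $e=\zeta-z_x$. Add $\varepsilon e_s$ to each $v_{xs}$, add $(1-\beta)\varepsilon\,q\cdot e$ to $V_x$, and subtract $\beta\varepsilon\,q\cdot e$ from $v_x$. For small $\varepsilon>0$ this gives an array. The derivative of cost is a positive multiple of $(d_x-q)\cdot e$, which proves (FOC). Taking $e=\pm(1,\dots,1)$ shows that $d_x$ sums to one. Duality then gives $d_x\in D(a_x)$.

*Part (ii).* Let $x$ have length $t$, and fix $L>\bar\ell$. For each $a\in\mathbf B$ choose a negative $\zeta^a\in Z(a)$ with $q^a\cdot\zeta^a-c(a)=-L$. Keep the recommendations, and consider paying utility $v^0_{x's}=\zeta^{a_{x'}}_s$ at all nodes after $x$. This continuation satisfies (PK) and (IC) with constant promise $-L$.

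Mix it with weight $\varepsilon$ into the optimal continuation, and add $\varepsilon\frac{\beta}{1-\beta}(L+V_x)$ to $v_x$. For small $\varepsilon>0$ the result is an array. Optimality gives
$$
0\le\frac{\beta}{1-\beta}\,m_x(L+V_x)+\sum_{k\ge1}\beta^kE^P_x\big[m_{t+k}(v^0_{t+k}-v_{t+k})\big]. \tag{4.2}
$$
Differentiation under the sum is valid by monotone convergence. Indeed, the difference quotients of $h$ decrease as $\varepsilon\downarrow0$, and they are bounded above by the summable terms $h(v^0)-h(v)$.

Since $v^0<0$, the expression in brackets is at most $f(m_{t+k})$, where $f(m)=m|v|=m\psi(1/m)$. The function $f$ is concave because $\psi$ is. By part (i) and Jensen's inequality,
$$
E^P_xf(m_{t+k})\le E^P_xf(m_{t+1})=m_x\sum_sd_x(s)|v_{xs}|\le m_x|v_x|.
$$
Substitute in (4.2) and let $L\downarrow\bar\ell$ to obtain (ii).

*Feasibility.* For any strategy of the agent, (PK) and (IC) imply
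$$
V_\emptyset\ge E^A\Big[(1-\beta)\sum_{t\le T}\beta^{t-1}(v_t-c(a_t))+\beta^TV_T\Big],
$$
with equality under obedience. As $V_T\le0$, obedience has a finite payoff. Any strategy with a finite payoff satisfies $\beta^TE^A|v_T|\to0$, and hence $\beta^TE^AV_T\to0$ by (ii). So obedience yields $V_\emptyset$, and no strategy yields more. The same argument identifies each $V_x$ with the continuation payoff. ∎

Proposition 1 and (4.1) give two bounds that we use repeatedly:
$$
m_{xs}\le m_x/\underline\pi,\qquad |v_{xs}|\le K_0|V_x|\le K_0(|v_x|+\bar\ell). \tag{4.3}
$$
The next result says that costly effort keeps wages moving. Its last part is the classical immiseration theorem.

**Proposition 2.** *Under (F), an optimal contract has the following properties.*

*(i) At every node, $V_x+\bar\ell\le(1-\beta)\max_sv_{xs}$ and $\min_sv_{xs}\le-(1-\beta)c_0$.*

*(ii) For every $K>0$ there are $n$ and $\eta\in(0,1)$, depending only on $K,\beta,c_0,\underline\pi$, with the following property. Let $x$ have length $t\ge1$. If $|V_{x'}-v_{x'}|\le K$ and $|v_{x'}-v_x|\le K|\log(m_{x'}/m_x)|$ at all nodes $x'$ within $n$ steps after $x$, then $E^P_x\sqrt{m_{t+n}}\le(1-\eta)\sqrt{m_x}$.*

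*(iii) For every $M>0$ there is $N$ such that each node is followed within $N$ steps by a node with $v<-M$.*

*(iv) If $r=p$, the agent is immiserated almost surely.*

*Proof.* Every $z\in Z$ has spread $\max z-\min z\ge c_0$.

(i) Let $\bar V=\sup_xV_x$. By (PK) and the definition of $\bar\ell$,
$$
V_x\le(1-\beta)(\max z_x-\bar\ell)\le(1-\beta)(\max_sv_{xs}-\bar\ell)+\beta\bar V.
$$
Hence $\bar V\le-\bar\ell$, and the first claim follows. Together with Proposition 1(ii), this places $(1-\beta)z_x(s)+\beta\bar\ell$ in $[v_{xs},0]$. The bound on the spread gives the second claim.

(ii) Let $\varepsilon=(1-\beta)c_0/4$, and choose $n$ with $\beta^nK<\varepsilon$. Suppose $|v_{x'}-v_x|\le\varepsilon$ at all nodes within $n$ steps. Iterating (PK) shows that each $(1-\beta)z_x(s)$ differs from $v_x-(\beta-\beta^n)c$ by less than $2\varepsilon$. This contradicts the bound on the spread.

So some node $x'$, reached in $k\le n$ steps, has $|\log(m_{x'}/m_x)|>\varepsilon/K$. Since $m_{t+k}/m_x$ has mean one under the principal's beliefs,
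$$
E^P_x\sqrt{m_{t+k}/m_x}=1-\tfrac12E^P_x\big(\sqrt{m_{t+k}/m_x}-1\big)^2\le1-\tfrac12\underline\pi^n\big(1-e^{-\varepsilon/2K}\big)^2 .
$$
The claim follows because $\sqrt{m_t}$ is a supermartingale under those beliefs.

(iii) Move first to a successor with $v\le-(1-\beta)c_0$. Suppose that this node and all nodes within $jn$ further steps have $v\ge-M$, where $n$ corresponds to $K=M+\bar\ell$. Since $R(v)\le|v|$, part (ii) applies $j$ times. It gives $h'(-M)\le(1-\eta)^{2j}h'(-(1-\beta)c_0)$, which bounds $j$.

(iv) The martingale $m_t$ converges almost surely, and (iii) gives $\liminf m_t=0$ almost surely. ∎

### 4.1 Two Actions and Two States

The simplest case already departs from Section 3. Suppose the principal implements the costlier of two actions, and the agent believes that this action raises the probability of state 2. Let Assumption 2 hold. The following is derived from the general results in Section 4.4.

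**Observation 1.** *If $p_2<q_2$, the entropy criterion of Section 3 applies. If $p_2\ge q_2$, the agent survives almost surely when $r_2>p_2$, and is immiserated almost surely when $r_2\le p_2$.*

Thus a correct agent survives if the principal is even slightly pessimistic. He is immiserated if she is optimistic, although his beliefs are then the more accurate ones. If $q_2<p_2<r_2$, he survives with the less accurate beliefs.

### 4.2 Many Actions and $S$ States

**Theorem 1 (Robustness of immiseration).**

*(a) Suppose $R(v)\to\infty$ as $v\to-\infty$. Suppose also that $r^a=q^a$ and $p^a\notin D(a)$ for every $a\in\mathbf B$. Then there is $w^*>\underline w$ such that, under every optimal contract, $w_t>w^*$ infinitely often almost surely.*

*(b) Suppose $\limsup_{v\to-\infty}R(v)<\infty$ and (F) holds. Then $q$ has a neighborhood such that, whenever $p$ and $r$ lie in it, the optimal contract immiserates the agent almost surely.*

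*Proof of (a).* Let $G_x=V_x+\bar\ell-v_x$, so that $0\le G_x\le|v_x|+\bar\ell$. Fix a node $x\ne\emptyset$, and let $E$ average over its successors with weights $q^{a_x}$. Write
$$
G=G_x,\quad \bar G=EG_{xs},\quad H=\bar\ell+G+\bar G,\quad R=R(v_x),\quad \underline R=\inf_{v\le v_x}R(v).
$$
Rearranging (PK) gives
$$
E(v_x-v_{xs})=\beta\bar G-G+(1-\beta)(\bar\ell-c(a_x))\le\bar\ell+\beta\bar G-G\le H. \tag{4.4}
$$

Let $\lambda_s=m_x/m_{xs}=p_s/d_x(s)$ be the growth factor of marginal utility. The distribution $d_x\in D(a_x)$ is bounded away from $p^{a_x}$, so $\max\lambda/\min\lambda$ is bounded away from one. Put $\hat\lambda=\lambda/E\lambda$. There is then $\delta\in(0,1]$, independent of the node and the contract, such that
$$
\log E\lambda-E\log\lambda=E\big[\hat\lambda-1-\log\hat\lambda\big]\ge\delta. \tag{4.5}
$$

Concavity of $\psi$ implies
$$
j_s:=v_{xs}-v_x+R(\lambda_s-1)\ge0 .
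$$
Since $\sum_sd_x(s)\lambda_s=1$, Proposition 1(ii) gives $\sum_sd_x(s)j_s\le G$. Therefore
$$
j_s\le G\lambda_s/\underline\pi. \tag{4.6}
$$
We claim that
$$
E\log\lambda\le-\delta+\frac{6H}{\underline\pi\,\underline R}. \tag{4.7}
$$

First suppose $G\le\underline\pi R/2$. By (4.4) and (4.6), $R(E\lambda-1)\le H+G\,E\lambda/\underline\pi$. Hence
$$
\log E\lambda\le\log\Big(1+\frac HR\Big)-\log\Big(1-\frac G{\underline\pi R}\Big)\le\frac{3H}{\underline\pi R},
$$
and (4.5) gives the claim.

Now suppose $G>\underline\pi R/2$. When $\lambda_s<1$, (4.6) gives $v_{xs}-v_x\le G/\underline\pi+R\le3G/\underline\pi$. When $\lambda_s\ge1$, integrating $dv=R\,d\log m$ gives $v_x-v_{xs}\ge\underline R\log\lambda_s$. Using (4.4),
$$
\underline R\,E\log\lambda\le E(v_x-v_{xs})^+\le H+3G/\underline\pi\le4H/\underline\pi .
$$
In this case we also have $\delta\le1<2H/(\underline\pi\underline R)$. This proves (4.7).

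Set $C=(2\bar\ell+1)/\delta$ and define
$$
\Phi_x=|v_x|-\frac{1+\beta}2\,G_x-C\log m_x .
$$
By (4.4) and (4.7),
$$
E\Phi_{xs}-\Phi_x\le\bar\ell-\frac{1-\beta}2(G+\bar G)-C\delta+\frac{6CH}{\underline\pi\underline R}
\le-1-H\Big(\frac{1-\beta}2-\frac{6C}{\underline\pi\underline R}\Big).
$$
Since $R$ diverges, there is $v^*$ such that the right side is at most $-1$ whenever $v_x\le v^*$.

Start at such a node, and stop when $v$ first exceeds $v^*$. Up to and including that time, (4.3) gives $\Phi\ge-\bar\ell-C\log(h'(v^*)/\underline\pi)$. A process that is bounded below and has drift at most $-1$ until it is stopped has a finite expected stopping time. Hence $v_t>v^*$ infinitely often almost surely. Take $w^*=h(v^*)$.

*Proof of (b).* Since $R$ is continuous and $R(v)\le|v|$, it is bounded by some $\bar R$. Restrict $p$ and $r$ to have coordinates at least $\underline\pi=\frac12\min_sq_s$. Any two nodes satisfy $|v_{x'}-v_x|\le\bar R|\log(m_{x'}/m_x)|$. By (4.3), utility rises by at most $\bar R\log(1/\underline\pi)$ per period, so
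$$
-\bar\ell\le V_x-v_x\le\bar R\log(1/\underline\pi)/(1-\beta).
$$
Proposition 2(ii) thus applies at every node $x\ne\emptyset$, with $n$ and $\eta$ independent of $p$. If $p$ and $r$ are close enough to $q$, then $(\max_sr_s/p_s)^n(1-\eta)<1$. In that case $E\sqrt{m_t}$ decays geometrically, and $m_t\to0$ almost surely. ∎

**Remark 1.** The set $D(a)$ lies in the affine hull of $\{q^b\}_{b\in\mathbf A}$. If $S>|\mathbf A|$, it is a closed null subset of the simplex, and (a) applies to almost every belief of the principal. CARA utility and CRRA utility with $\gamma>1$ fall under (a). The utility $\log(w/(1+w))$, which is logarithmic at low consumption, has $R=1/(1+2w)$ and falls under (b).

**Remark 2.** The proofs of Proposition 1 and Theorem 1(a) do not require the principal's forecast to be the same at every node. They also cover a principal who learns, provided her forecasts stay bounded away from $D(a)$ and from the boundary of the simplex.

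### 4.3 The Survival Criterion

We now allow any true distribution and impose Assumption 2. Besides (F), we cover the following case with optimally chosen actions:

**(E)** $\underline w>-\infty$, the action $a$ uniquely maximizes $p^b\cdot y$ over $b\in\mathbf B$, and $c(a)>\min_{\mathbf A}c$.

In both cases $p,q,r,c,Z,D,\Gamma$ refer to $a$. We define a vector $\sigma$ and an increasing transformation $\xi$ of the wage.

**Case 1: $p\notin D$.** Let $d^*$ maximize $\sum_sp_s^\rho d_s^{1-\rho}$ over $D$ if $\rho<1$, and $\sum_sp_s\log d_s$ if $\rho=1$. This is the projection of $p$ on $D$ in the Rényi divergence of order $\rho$. It is unique by strict concavity. It has full support because $q\in D$ does and the objective has infinite slope at zero. Among the points of $D$ with full support, it is characterized by
$$
\sum_s(d_s-d^*_s)(p_s/d^*_s)^\rho\le0\qquad\text{for all }d\in D. \tag{4.8}
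$$
Set $\sigma_s=\log(d^*_s/p_s)$ and $\xi=\log m$.

**Case 2: $p\in D$.** Now $\Gamma$ is finite and attained. Let $\sigma$ be the unique minimizer of $\sum_sp_s\zeta_s^2$ on
$$
Z^*=\{\zeta\in Z:\ p\cdot\zeta=0,\ q\cdot\zeta=\Gamma\},
$$
and set $\xi=v/(1-\beta)$.

**Proposition 3.** *Suppose Assumption 2 and either (F) or (E) hold. As $v_x\to-\infty$, eventually $a_x=a$, and*
$$
\xi_{xs}-\xi_x\to\sigma_s\qquad\text{for every }s .
$$
*Both statements are uniform over nodes, optimal contracts and values of $\bar u$.*

The proof is in the Appendix.

Let $\varphi(\theta)=\sum_sr_se^{-\theta\sigma_s}$. The vector $\sigma$ has a negative coordinate: in Case 1 because $d^*\ne p$, and in Case 2 because $\sigma$ is nonconstant with $p\cdot\sigma=0$. So when $r\cdot\sigma>0$, the equation $\varphi(\alpha)=1$ has a unique positive root $\alpha$.

**Theorem 2 (Who survives).** *Suppose Assumption 2 and either (F) or (E) hold, and consider any optimal contract.*

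*(a) If $r\cdot\sigma>0$, the agent survives almost surely, and $\sup_tEe^{-\theta\xi_t}<\infty$ for $0<\theta<\alpha$.*

*(b) If $r\cdot\sigma>0$ and (F) holds, then $(v_t,V_t)$ is a Markov chain whose laws are tight in $(-\infty,0)\times(-\infty,-\bar\ell)$. It has an invariant distribution. Under every invariant distribution, the mean of $e^{-\theta\xi}$ is finite for $0<\theta<\alpha$ and infinite for $\theta>\alpha$.*

*(c) If $r\cdot\sigma<0$, immiseration has probability one under (F). Under (E), its probability tends to one as $\bar u\to-\infty$. On almost every path with immiseration, $\xi_t/t\to r\cdot\sigma$.*

The proof combines Proposition 3 with standard drift arguments (Meyn and Tweedie, 2009). The equation for $\alpha$ is the one familiar from Kesten (1973).

*Proof.* For real $\theta$, put $Y=e^{-\theta\xi}$. Proposition 3 gives
$$
E_xY_{t+1}/Y_x\to\varphi(\theta)\qquad\text{as }v_x\to-\infty. \tag{4.9}
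$$

(a) Let $0<\theta<\alpha$, so that $\varphi(\theta)<1$. Where $v_x$ is bounded below, (4.3) bounds $Y_{t+1}$. Hence there are $\lambda<1$ and $K$ such that, at all nodes $x\neq\emptyset$,
$$
E_xY_{t+1}\le\lambda Y_x+K. \tag{4.10}
$$
So $\sup_tEY_t<\infty$. By Fatou's lemma, $\liminf Y_t<\infty$ almost surely, which is survival.

(b) For $V<-\bar\ell$, consider the optimal contract with $\bar u=V$. Its participation constraint binds, since otherwise all first-period utilities could be lowered equally. It is unique because the constraints are linear and $h$ is strictly convex. The continuation after any node $x$ must be this contract with $V=V_x$, and $V_x<-\bar\ell$ by Proposition 2(i). This gives the Markov property.

The minimal cost is finite and convex in $V$, hence continuous. Let $V_n\to V$. The compactness and Fatou argument of Proposition 1 shows that every limit point of the optimal arrays is optimal at $V$. By uniqueness, the transition maps are continuous, so the chain is Feller.

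Part (a) gives tightness of $v_t$ at $-\infty$. For the other end, let $\bar m=h'(-(1-\beta)c_0)$. By Proposition 2(i), in each period $m$ is at most $\bar m$ with conditional probability at least $\underline\pi$. With (4.3),
$$
\Pr(m_t>\bar m\,\underline\pi^{-k})\le(1-\underline\pi)^k\qquad\text{for }t>k.
$$
So $v_t$ is tight in $(-\infty,0)$. Tightness of $V_t$ follows from (4.3) and $v_x\le V_x+\bar\ell\le(1-\beta)\max_sv_{xs}$. By the Krylov–Bogolyubov theorem, a Feller chain on a Polish space whose laws are tight has an invariant distribution.

Let $\nu$ be any invariant distribution. It is carried by states that occur at nodes of optimal contracts, so (4.9) and (4.10) apply. If $0<\theta<\alpha$, then for all $t$ and $L$,
$$
\int\min(Y,L)\,d\nu\le\int\min\Big(\lambda^tY+\frac K{1-\lambda},\,L\Big)d\nu .
$$
Letting $t\to\infty$ and then $L\to\infty$ shows that $Y$ is integrable.

If $\theta>\alpha$, there are $\lambda'>1$ and $L$ such that $E_xY_{t+1}\ge\lambda'Y_x$ whenever $Y_x>L$. Proposition 2(iii) gives $\nu(Y>L)>0$. If $Y$ were integrable, invariance and Jensen's inequality would give the contradiction
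$$
\int(Y-L)^+d\nu\ge\int_{Y>L}(\lambda'Y-L)\,d\nu>\int(Y-L)^+d\nu .
$$

(c) Choose $\theta<0$ with $\varphi(\theta)<1$. Immiseration now means $Y_t\to0$. By (4.9), there are $\lambda<1$ and $\bar Y>0$ with $E_xY_{t+1}\le\lambda Y_x$ whenever $Y_x\le\bar Y$. Starting from such a node, $\lambda^{-k}Y_{t+k}$ is a nonnegative supermartingale when stopped at the first time $Y$ exceeds $\bar Y$. It is stopped with probability at most $Y_x/\bar Y$. Otherwise it converges almost surely, so $Y\to0$.

Under (F), Proposition 2(iii) now bounds the conditional probability of immiseration away from zero at all nodes. By Lévy's zero–one law, immiseration is almost sure.

Under (E), stationary contracts give the principal a payoff approaching her upper bound $p\cdot y-\underline w$ as $\bar u\to-\infty$. All first-period wages of an optimal contract must then tend to $\underline w$. So $Y_1\to0$, and the probability of immiseration tends to one.

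Finally, on a path with immiseration the action is eventually $a$, and $\xi_t-\xi_{t-1}=\sigma_{s_t}+o(1)$. The strong law for bounded martingale differences gives the rate. ∎

The criterion simplifies when the agent is right.

**Proposition 4.** *Suppose Assumption 2 and (F) hold, and $r=q$. The agent survives almost surely if $\Gamma>0$, and is immiserated almost surely if $\Gamma<0$. If $a$ is strictly the costliest action, immiseration has probability one when $p\in D$ and probability zero when $p\notin D$.*

*Proof.* In Case 2, $q\cdot\sigma=\Gamma$. In Case 1, $\Gamma=\infty$, and we must show $q\cdot\sigma>0$. The point $q+k(d^*-q)$ lies in $D$ for all real $k$ near one. So (4.8) gives
$$
\sum_sq_s(p_s/d_s^*)^\rho=\sum_sp_s^\rho(d_s^*)^{1-\rho}\le1. \tag{4.11}
$$
As $p/d^*$ is not constant, Jensen's inequality yields $q\cdot\sigma>0$. Theorem 2 proves the first assertion.

Suppose $a$ is strictly the costliest action and $p=q+\sum_b\mu_b(q-q^b)\ne q$ with $\mu\ge0$. Then $\Gamma\le-\sum_b\mu_b(c(a)-c(b))<0$. The remaining case $p=q$ is Proposition 2(iv). ∎

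**Remark 3.** In Case 1, $e^{-\xi}$ is marginal utility, so $\alpha$ is the order at which its stationary moments become infinite. With CARA utility and a correct agent, (4.11) gives $\alpha=1$, whatever the size of the disagreement.

### 4.4 On the Trade-off between Risk Sharing and Incentives

In the static model, the incentive constraint is slack only when the agent's optimism is large enough. In the repeated model, any amount suffices once he is poor.

**Proposition 5.** *Suppose Assumption 2 and (F) hold, $q_s/p_s$ is strictly increasing, and $q$ first-order dominates and differs from $q^b$ for each $b\ne a$. Then $p\notin D$ and $d^*=q$, so the entropy criterion applies. Below some wage, all incentive constraints are slack and the Borch rule (3.1) holds exactly. Almost surely, the number of periods with a binding constraint is finite if $\mathrm{KL}(r\|p)<\mathrm{KL}(r\|q)$, and infinite if $\mathrm{KL}(r\|p)>\mathrm{KL}(r\|q)$.*

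*Proof.* The vector $(p/q)^\rho$ is strictly decreasing, so $(q-q^b)\cdot(p/q)^\rho<0$ for $b\ne a$. Thus $q$ satisfies (4.8) and is the projection of $p$ on $D$. If $p$ belonged to $D$, it would be its own projection. Hence $p\notin D$, and $r\cdot\sigma=\mathrm{KL}(r\|p)-\mathrm{KL}(r\|q)$.

By (A.3) in the Appendix, $(q-q^b)\cdot z_x\to\infty$ as $v_x\to-\infty$, for each $b\neq a$. So $z_x$ is interior to $Z$ at low wages. Whenever $z_x$ is interior, (FOC) forces $d_x=q$, which is (3.1).

If $r\cdot\sigma<0$, the wage eventually stays in this region by Theorem 2(c). If $r\cdot\sigma>0$, then $m_t\to\infty$ on almost every path with finitely many binding periods, as in Section 3. That event has probability zero by Proposition 2(i). ∎

*Proof of Observation 1.* Here $D=\{d:d_2\ge q_2\}$. If $p_2<q_2$, Proposition 5 applies. Otherwise $\sigma$ is a positive multiple of $(-p_2,p_1)$, so $r\cdot\sigma$ has the sign of $r_2-p_2$. Apply Theorem 2, or Proposition 2(iv) when $r=p$. ∎

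## 5 Conclusions

For CARA utility and for CRRA utility with coefficient above one, immiseration depends on the agreement of beliefs. When outputs outnumber actions, almost any error by the principal prevents it for an agent whose beliefs are correct. When both may be wrong about a fixed costly action and $p\notin D$, the test for survival compares the accuracy of $p$ with that of its projection on the incentive cone. The agent's beliefs about actions he never takes can therefore decide whether he survives.

Several questions remain. We have not classified the hyperplane $r\cdot\sigma=0$, apart from the point $r=p$ under (F). We have not shown that the invariant distribution is unique. Theorem 1 does not cover utilities for which $R$ is unbounded without diverging. Finally, the agent in our model neither saves nor learns, and we do not treat disagreement that vanishes over time.

## Appendix: Optimal Contracts at Low Wages

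We prove Proposition 3. Take any sequence of optimal contracts and nodes $x$ with $v_x\to-\infty$; all limits are along this sequence. It suffices to show that the conclusions hold along some subsequence. For a finite string of outputs $\omega$, let $x\omega$ denote the node reached from $x$.

### A.1 The recommended action

By (4.3), $v_{x\omega}\to-\infty$ and $V_{x\omega}\to-\infty$ for every fixed $\omega$. Integrating $d\log|v|=-(R/|v|)\,d\log m$ gives
$$
\log(v_{xs}/v_x)=-(\rho+o(1))\log(m_{xs}/m_x). \tag{A.1}
$$
Both ratios are bounded above by (4.3). By (A.1), both are also bounded away from zero.

For a node $x$ of length $t$, define the principal's loss
$$
\mathcal L_x=(1-\beta)E^P_x\sum_{k\ge1}\beta^{k-1}\big[w_{t+k}+(p-p^{a_{t+k}})\cdot y\big].
$$
The continuation after $x$ minimizes this loss among continuations with promise $V_x$. Otherwise it could be replaced without affecting any other constraint.

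Under (E), choose $g>0$ with $(p-p^b)\cdot y\ge g$ for all $b\in\mathbf B\setminus\{a\}$. Comparison with stationary contracts gives $\mathcal L_x\to\underline w$. Recommending $b\ne a$ at $x$ would give $\mathcal L_x\ge\underline w+(1-\beta)g$. So eventually $a_x=a$. The same argument applies at each fixed $x\omega$.

### A.2 The case $p\notin D$

Let $\kappa_x=1-\beta+\beta V_x/v_x$. By a diagonal argument, we may assume that $d_{x\omega}\to d_\omega\in D$ and $\kappa_{x\omega}\to\kappa_\omega$ for every $\omega$. Each $d_\omega$ has full support, and $\kappa_\omega\in[1-\beta,1]$ by Proposition 1(ii). By (A.1),
$$
\frac{(1-\beta)z_{x\omega}(s)}{v_{x\omega}}=\kappa_{x\omega s}\frac{v_{x\omega s}}{v_{x\omega}}\ \to\ \chi_\omega(s):=\kappa_{\omega s}\Big(\frac{p_s}{d_\omega(s)}\Big)^\rho .
$$
Dividing (IC) by $v_{x\omega}<0$ gives $(q-q^b)\cdot\chi_\omega\le0$ in the limit. Hence $(d-q)\cdot\chi_\omega\le0$ for all $d\in D$. Dividing (FOC), with $\zeta$ fixed, by $|v_{x\omega}|$ gives $(d_\omega-q)\cdot\chi_\omega\ge0$. Therefore
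$$
q\cdot\chi_\omega=d_\omega\cdot\chi_\omega=\max_{d\in D}d\cdot\chi_\omega. \tag{A.2}
$$

The concave function $d\mapsto\sum_s\kappa_{\omega s}p_s^\rho d_s^{1-\rho}$ has gradient $(1-\rho)\chi_\omega$ at $d_\omega$. By (A.2), $d_\omega$ maximizes it over $D$; when $\rho=1$ the function is constant. The limit of (PK) is thus
$$
\kappa_\omega=1-\beta+\beta\,q\cdot\chi_\omega=1-\beta+\beta\max_{d\in D}\sum_s\kappa_{\omega s}p_s^\rho d_s^{1-\rho}.
$$
Let $M=\max_D\sum_sp_s^\rho d_s^{1-\rho}\le1$. Taking suprema and infima over $\omega$ gives
$$
\sup\kappa\le1-\beta+\beta M\sup\kappa,\qquad \inf\kappa\ge1-\beta+\beta M\inf\kappa .
$$
So every $\kappa_\omega$ equals $\kappa=(1-\beta)/(1-\beta M)$. Now (A.2) reduces to (4.8), and $d_\omega=d^*$. We conclude that
$$
\log\frac{m_{xs}}{m_x}\to\sigma_s,\qquad \frac{(1-\beta)z_x(s)}{v_x}\to\kappa\Big(\frac{p_s}{d^*_s}\Big)^\rho. \tag{A.3}
$$

### A.3 The case $p\in D$

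*Utility increments are bounded.* Let $\bar v=V_x+c-\Gamma$ and
$$
J(v)=h(v)-h(\bar v)-h'(\bar v)(v-\bar v)\ge0 .
$$
The stationary contract with utilities $\bar v+\sigma_s$ delivers $V_x$. Since $p\cdot\sigma=0$,
$$
\mathcal L_x-h(\bar v)\le\sum_sp_sJ(\bar v+\sigma_s). \tag{A.4}
$$

At a node $x'$ where $a$ is recommended, $(q-p)\cdot z_{x'}\le\Gamma$. So (PK) gives
$$
V_{x'}+c-\Gamma\le\sum_sp_s\big[(1-\beta)v_{x's}+\beta(V_{x's}+c-\Gamma)\big].
$$
Let $\tau\ge1$ be the number of consecutive periods after $x$ in which $a$ is recommended. Under (F), $\tau=\infty$, and the terms containing $\beta^\tau$ below are absent. Iterate up to $\min(\tau,n)$, use $V\le0$, and let $n\to\infty$. By monotone convergence,
$$
\bar v\le E^P_x\Big[(1-\beta)\sum_{k=1}^{\tau}\beta^{k-1}v_{t+k}+\beta^\tau(c-\Gamma)\Big].
$$
In particular, the sum is integrable. We also have
$$
\mathcal L_x\ge E^P_x\Big[(1-\beta)\sum_{k=1}^{\tau}\beta^{k-1}h(v_{t+k})+\beta^\tau\big(\underline w+(1-\beta)g\big)\Big].
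$$
The weights in each bracket sum to one. Multiplying the first inequality by $h'(\bar v)$ and combining it with the second gives
$$
\mathcal L_x-h(\bar v)\ge E^P_x\Big[(1-\beta)\sum_{k=1}^{\tau}\beta^{k-1}J(v_{t+k})+\beta^\tau Q\Big],
$$
where
$$
Q=\underline w+(1-\beta)g-h(\bar v)-h'(\bar v)(c-\Gamma-\bar v).
$$
Under (E), $|\bar v|h'(\bar v)\le2\big(h(\bar v/2)-h(\bar v)\big)\to0$, so $Q\to(1-\beta)g>0$. Keeping only the term $k=1$ and using (A.4), we eventually have
$$
(1-\beta)\underline\pi\,J(v_{xs})\le\sum_{s'}p_{s'}J(\bar v+\sigma_{s'})\qquad\text{for every }s.
$$

We have $h''=h'/R$, $(\log h')'=1/R\to0$ and $R\sim\rho|v|$. Hence $J(\bar v+\eta)/h''(\bar v)\to\eta^2/2$ for each real $\eta$. As $J$ is convex with its minimum at $\bar v$, the last inequality bounds $v_{xs}-\bar v$. By the martingale property, $v_x$ lies between the smallest and largest $v_{xs}$. Therefore
$$
\delta_x(s):=v_{xs}-v_x\qquad\text{and}\qquad e_x:=V_x-v_x
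$$
are bounded in absolute value by one constant at all nodes with sufficiently low utility.

*The limit.* Pass to a subsequence on which $\delta_{x\omega}\to\delta_\omega$ and $e_{x\omega}\to e_\omega$ for every $\omega$. The limits are bounded uniformly in $\omega$. From $dv=R\,d\log m$,
$$
R(v_{x\omega})\big(d_{x\omega}(s)-p_s\big)\to p_s\delta_\omega(s). \tag{A.5}
$$
Thus $d_{x\omega}\to p$ and $p\cdot\delta_\omega=0$. Moreover,
$$
z_{x\omega}(s)-\frac{v_{x\omega}}{1-\beta}\ \to\ \hat z_\omega(s):=\frac{\delta_\omega(s)+\beta e_{\omega s}}{1-\beta},
$$
and $\hat z_\omega\in Z$. The limit of (FOC) says that $(q-p)\cdot\hat z_\omega=\Gamma$. The limit of (PK) is then
$$
e_\omega=(1-\beta)(q\cdot\hat z_\omega-c)=(1-\beta)(\Gamma-c)+\beta\sum_sp_se_{\omega s}.
$$
Its only bounded solution is $e_\omega\equiv\Gamma-c$. So $\hat\delta=\delta_\emptyset/(1-\beta)$ differs from $\hat z_\emptyset$ by a constant, and it belongs to $Z^*$.

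For any $\zeta\in Z^*$,
$$
(d_x-p)\cdot(\zeta-z_x)=(d_x-q)\cdot(\zeta-z_x)+\big[\Gamma-(q-p)\cdot z_x\big]\ge0 .
$$
Multiply by $R(v_x)$ and use (A.5). Constants drop out because $d_x-p$ sums to zero. We obtain
$$
\sum_sp_s\hat\delta_s(\zeta_s-\hat\delta_s)\ge0\qquad\text{for all }\zeta\in Z^*.
$$
This inequality characterizes the minimizer of $\sum_sp_s\zeta_s^2$ on $Z^*$. Hence $\hat\delta=\sigma$, that is, $\xi_{xs}-\xi_x\to\sigma_s$. ∎
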